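# An Uncertainty Principle for Sets with Periodic Gaps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a function of unit norm and its Fourier transform are concentrated, with total error $\varepsilon$, on sets $T$ and $W$ of finite measure. We show that if $T$ avoids a fixed fraction of the residues modulo $L$, then $\log(1/\varepsilon)$ is at most a multiple of $1+L|W|+\sqrt{|T||W|}$. The set $W$ is arbitrary. When the avoided residues form an interval, we find the best asymptotic coefficient of $L|W|$ and show that the square-root term is necessary. Every set of finite measure has a periodic gap at some period, and this gives $|T||W|\ge \frac49\log(1/\varepsilon)-C$ for all pairs of sets. The constant $\frac49$ cannot be replaced by anything larger than $2/\pi$.

**Key words.** uncertainty principle, periodic gaps, Zak transform, Turán's lemma, stable recovery

## 1. Introduction

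Let $f$ have unit norm in $L_2(\mathbf R)$, and let $\hat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$. Suppose that $f$ has norm at most $\varepsilon_T$ outside a set $T$, and $\hat f$ has norm at most $\varepsilon_W$ outside a set $W$. Put $\varepsilon=\varepsilon_T+\varepsilon_W$. Donoho and Stark (1989) proved that, for $\varepsilon\le1$,

$$|T||W|\ge(1-\varepsilon)^2. \tag{1.1}$$

The right side stays bounded as the concentration becomes perfect. Nazarov (1993) found the correct order of growth:

$$\log(1/\varepsilon)\le C(1+|T||W|), \tag{1.2}$$

with an absolute constant $C$. If one of the sets is an interval, the exact answer is known: Abreu and Speckbacher (2026) showed that the best choice for the other set is then an interval too.

Here neither set need be an interval. We say that $T$ has a *gap $\gamma$ at period $L$* if $T$ is disjoint from $L(E+\mathbf Z)$ for some set $E\subset\mathbf R/\mathbf Z$ of measure $\gamma$. If $E$ is an arc, we speak of an *interval gap*. For an interval gap, any $W$ and any $\delta>0$, we prove

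$$\log\frac1\varepsilon\le(1+\delta)\,L|W|\log\cot\frac{\pi\gamma}4+C_{\gamma,\delta}\bigl(1+\sqrt{|T||W|}\bigr). \tag{1.3}$$

Thus the measure of $T$ enters only through its square root, however many periods $T$ occupies. The coefficient $\log\cot(\pi\gamma/4)$ is best possible for every $\gamma$, and so is the order of the last term.

For gaps that are not intervals, (1.3) holds with a larger explicit coefficient. Taking $L$ proportional to $|T|$ then gives a principle that assumes nothing about either set:

$$|T||W|\ge\tfrac49\log(1/\varepsilon)-C. \tag{1.4}$$

Two intervals need $|T||W|\sim\frac2\pi\log(1/\varepsilon)$, so the coefficient in (1.4) is within a factor $1.44$ of the best one. We do not determine the best coefficient for arbitrary pairs.

Section 2 collects estimates for sparse sequences, and section 3 derives (1.3) and (1.4) from them. Section 4 gives an application to missing data. Section 5 treats sharpness, and section 6 discusses earlier work. Appendix A proves the estimate for interval gaps.

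## 2. Discrete-Time Estimates

Let $p(y)=\sum c_me^{2\pi imy}$ be the transform of a sequence with finitely many nonzero entries, which we call its *terms*. For $S\subset[0,1]$ and $\nu\ge0$, let $K(\nu,S)$ be the least $K\ge1$ such that

$$\int_0^1|p|^2\le K\int_{[0,1]\setminus S}|p|^2$$

for every $p$ with at most $\nu$ terms. We need three bounds for $K$. The first is known.

**Lemma 1 (Nazarov).** *There is an absolute constant $C_0$ such that $\log K(\nu,S)\le C_0\nu|S|$ whenever $|S|\le\frac12$.*

This is the $L_2$ case of Turán's lemma for sets of large measure (Nazarov, 2000). A bound $K\le Ce^{C\nu|S|}$ already implies the stated form. Indeed, if $\nu|S|\le\frac12$, the inequality $|p|^2\le\nu\int|p|^2$ gives $K\le(1-\nu|S|)^{-1}\le e^{2\nu|S|}$.

The other two bounds supply the numerical coefficients.

**Lemma 2.** *If $|E|=\gamma\in(0,1)$, then*
$$\log K(\nu,E^c)\le2\nu\log\sec\frac{\pi}{2+\gamma}+C_\gamma\log(2+\nu).$$

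**Lemma 3.** *If $E$ is an arc of length $\gamma\in(0,1)$, then*
$$\log K(\nu,E^c)\le2\nu\log\cot\frac{\pi\gamma}{4}+C_\gamma\log(2+\nu).$$

Lemma 3 is proved in Appendix A.

**Proof of Lemma 2.** The case of one term is trivial. Regard $p$ as a polynomial in $z=e^{2\pi iy}$ with $n\ge2$ terms, and let $\|p\|_A$ be the sum of the moduli of its coefficients. After multiplying by a power of $z$, we may suppose that $p$ has degree $N$ and nonzero roots $\zeta_1,\dots,\zeta_N$. Put $w_j=1/\zeta_j$ if $|\zeta_j|\ge1$ and $w_j=\bar\zeta_j$ otherwise, and set

$$J=\frac{2zp'}{Np}-1=\frac1N\sum_j\frac{z+\zeta_j}{z-\zeta_j},\qquad G=\frac1N\sum_j\frac{1+w_jz}{1-w_jz}.$$

In the unit disc $\operatorname{Re}G>0$, and $G(0)=1$. On the circle, each summand of $J$ is either the negative or the conjugate of the corresponding summand of $G$. Hence $\operatorname{Im}J=-\operatorname{Im}G$ and $|\operatorname{Re}J|\le\operatorname{Re}G$ there, so that $|1\pm J|\le|1+G|$.

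The polynomials $zp'/N=p(1+J)/2$ and $p-zp'/N=p(1-J)/2$ each have $n-1$ terms, and their $A$-norms add up to $\|p\|_A$. One of them, say $p_1$, therefore satisfies

$$\|p_1\|_A\ge\tfrac12\|p\|_A,\qquad |p|\ge|\phi_1||p_1|\ \text{ a.e. on the circle},$$

where $\phi_1=2/(1+G)$. This function maps the unit disc into $\Delta=\{|w-1|<1\}$, with $\phi_1(0)=1$.

Repeat the step until one term remains, and let $\Psi=(\phi_1\cdots\phi_{n-1})^{1/(n-1)}$ with $\Psi(0)=1$. The set $\log\Delta=\{u+iv:|v|<\pi/2,\ u<\log(2\cos v)\}$ is convex, so $\Psi$ also maps into $\Delta$. We have

$$|p|\ge\|p\|_A\,|\Psi/2|^{n-1}\quad\text{a.e. on the circle.}\tag{2.1}$$

Fix $0<x<1$, and put $\theta=\pi/(2+x)$ and $s(x)=\cos\theta$. The circle $|w|=2s(x)$ meets $\partial\Delta$ at $2s(x)e^{\pm i\theta}$, and the part of $\Delta$ outside it is a lune with angle $\theta$. Let $h$ be the harmonic measure in $\Delta$ of the arc $\partial\Delta\cap\{|w|\le2s(x)\}$. Then $h(1)=1-2\theta/\pi$, and $h\ge\theta/\pi$ on $\Delta\cap\{|w|\le2s(x)\}$. The mean value property of $h\circ\Psi$ and Fatou's lemma give

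$$\bigl|\{y:|\Psi(e^{2\pi iy})|<2s(x)\}\bigr|\le\frac{1-2\theta/\pi}{\theta/\pi}=x.$$

By (2.1), the increasing rearrangement of $|p|$ is at least $\|p\|_A\,s(x)^{n-1}$. The function $s(x)=\sin(\pi x/(4+2x))$ is concave and vanishes at $0$. Therefore

$$\int_E|p|^2\ge\|p\|_A^2\int_0^\gamma s(x)^{2n-2}dx\ge\frac{\gamma\,s(\gamma)^{2n-2}}{2n-1}\int_0^1|p|^2.\qquad\square$$

## 3. The Continuous-Time Principle

From now on $T$ and $W$ are measurable sets of finite positive measure. Let $P_T$ and $P_W$ be the time-limiting and frequency-limiting projections, and define

$$\eta(T,W)=\inf\{\|(I-P_T)g\|:\ P_Wg=g,\ \|g\|=1\}=\sqrt{1-\|P_TP_W\|^2}.$$

For $f$ as in section 1,

$$\varepsilon_T+\varepsilon_W\ge\eta(T,W)/2. \tag{3.1}$$

This is trivial if $\varepsilon_W>\frac12$. Otherwise $g=P_Wf$ has norm at least $\frac12$, and $\|(I-P_T)g\|\le\varepsilon_T+\varepsilon_W$. It is therefore enough to bound $\eta$ from below.

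**Theorem 1.** *Let $0<\gamma<1$ and $\delta>0$. If $T$ has a gap $\gamma$ at period $L$, then for every $W$*

$$\log\frac1{\eta(T,W)}\le(1+\delta)\,\alpha L|W|+C_{\gamma,\delta}\bigl(1+\sqrt{|T||W|}\bigr), \tag{3.2}$$

*where $\alpha=\log\sec(\pi/(2+\gamma))$. For an interval gap one may take $\alpha=\log\cot(\pi\gamma/4)$.*

**Corollary 1.** *There is an absolute constant $C$ such that $\eta(T,W)\ge C^{-1}e^{-\frac94|T||W|}$ for all $T$ and $W$. In particular, (1.4) holds.*

To obtain the corollary, take $L=\frac85|T|$. The set $T+L\mathbf Z$ covers at most $\frac58$ of a period, so $T$ has a gap $\frac38$. Since $\frac85\log\sec(8\pi/19)<2.2473$, the choice $\delta=0.001$ leaves room to absorb the square-root term.

To prove the theorem we represent a function on a square in which every row and every column is a sparse polynomial. The gap gives a strip where the function is small. We then enlarge the region of smallness along columns and rows in turn. Each step makes the next one cheaper, because the cost in Lemma 1 is proportional to the measure of the part not yet reached.

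Dilating $T$ and $W$ reciprocally, we may assume $L=1$. Let $P_Wg=g$, $\|g\|=1$ and $\epsilon=\|(I-P_T)g\|$. The Zak transform

$$Z(y,\xi)=\sum_kg(y+k)e^{-2\pi ik\xi}=e^{2\pi iy\xi}\sum_m\hat g(\xi+m)e^{2\pi imy}$$

is unitary from $L_2(\mathbf R)$ onto $L_2([0,1]^2)$. Write $Z=Z_1+Z_2$, where $Z_1$ and $Z_2$ are the transforms of $P_Tg$ and $(I-P_T)g$. Then $\|Z_2\|=\epsilon$. Put

$$l(y)=\#\{k:y+k\in T\},\qquad n(\xi)=\#\{m:\xi+m\in W\}.$$

These functions have integrals $|T|$ and $|W|$ over $[0,1]$. Almost every row $Z_1(y,\cdot)$ has at most $l(y)$ terms. Apart from a unimodular factor, almost every column $Z(\cdot,\xi)$ has at most $n(\xi)$ terms. For $A,B\subset[0,1]$, define

$$D(A,B)=\epsilon^2+\iint_{(A\times B)^c}|Z|^2+3\iint_{A\times B}|Z_2|^2.$$

**Lemma 4.** *Let $A'=A\cap\{l>\lambda\}$ and $B'=B\cap\{n>\nu\}$. Then*

$$D(A,B')\le K(\nu,A)\,D(A,B),\qquad D(A',B)\le K(\lambda,B)^3\,D(A,B).$$

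We call these a *column step at level $\nu$* and a *row step at level $\lambda$*. The *cost* of a step is the logarithm of its factor. We first show how the lemma yields the theorem.

**Proof of Theorem 1.** Put $r=\sqrt{|T||W|}$ and $\rho=\sqrt{|W|/|T|}$, so that $\rho|T|=|W|/\rho=r$. Let $E$ be the gap, and begin with $A=E^c$ and $B=[0,1]$. Since $Z=Z_2$ on $E\times[0,1]$, the initial value of $D$ is at most $4\epsilon^2$.

Our first aim is to reach sets with

$$|A|\le a,\qquad|B|\le\rho a,\qquad\text{where }a=\tfrac12\min(1,1/\rho). \tag{3.3}$$

The bounds on measures in the next two paragraphs come from Markov's inequality.

Suppose $\rho<1$. A column step at level $2r$ costs at most $C_\gamma(1+r)$ by Lemma 2, and leaves $|B|\le\rho/2$. A row step at level $2|T|$ then costs at most $3C_0r$ by Lemma 1, and leaves $|A|\le\frac12$. This is (3.3).

Suppose $\rho\ge1$. Take a column step at level $(1+\delta/2)|W|$. By Lemma 2, or Lemma 3 for an interval gap, it costs at most

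$$2(1+\delta)\alpha|W|+C_{\gamma,\delta}.$$

It leaves $|B^c|\ge\delta/(2+\delta)$. By Lemma 2, a row step at level $2r$ now costs at most $C_\delta(1+r)$, and it leaves $|A|\le1/(2\rho)$. Finally, a column step at level $2|W|$ costs at most $C_0r$ by Lemma 1, and leaves $|B|\le\frac12$. Again we have (3.3).

Let $l^*$ and $n^*$ be the decreasing rearrangements of $l$ and $n$, and put $a_j=2^{-j}a$. For $j=1,2,\dots$, take a row step at level $l^*(a_j)$ and then a column step at level $n^*(\rho a_j)$. After these steps $|A|\le a_j$ and $|B|\le\rho a_j$. By Lemma 1, the $j$-th pair of steps costs at most

$$6C_0\,\rho a_j\,l^*(a_j)+C_0\,a_j\,n^*(\rho a_j).$$

A nonnegative decreasing function $u$ satisfies $xu(x)\le2\int_{x/2}^xu$. The sum over all $j$ is therefore at most

$$12C_0\,\rho|T|+2C_0|W|/\rho=14C_0r.$$

As $j\to\infty$ the area of $A\times B$ tends to zero, so $\liminf D\ge\|Z\|^2=1$. Adding the costs gives

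$$1\le4\epsilon^2\exp\bigl\{2(1+\delta)\alpha|W|+C_{\gamma,\delta}(1+r)\bigr\},$$

which proves (3.2). $\square$

**Proof of Lemma 4.** For almost every $\xi\in B\setminus B'$,

$$\int_A|Z|^2dy\le(K(\nu,A)-1)\int_{A^c}|Z|^2dy.$$

Integrating in $\xi$ gives the first inequality, since the last term of $D$ can only decrease.

For the second, put $\kappa^2=K(\lambda,B)-1$. For almost every $y\in A\setminus A'$ we have $\|Z_1\|_{L_2(B)}\le\kappa\|Z_1\|_{L_2(B^c)}$, and hence

$$\|Z\|_{L_2(B)}\le\kappa\|Z\|_{L_2(B^c)}+\kappa\|Z_2\|_{L_2(B^c)}+\|Z_2\|_{L_2(B)}.$$

Square this and integrate in $y$:

$$D(A',B)-D(A,B)=\iint_{(A\setminus A')\times B}\bigl(|Z|^2-3|Z_2|^2\bigr)\le3\kappa^2\Bigl(\iint_{(A\times B)^c}|Z|^2+\epsilon^2\Bigr).$$

Thus $D(A',B)\le(1+3\kappa^2)D(A,B)\le K(\lambda,B)^3D(A,B)$. $\square$

## 4. Recovering Lost Segments

Suppose a signal $s=P_Ws$ is observed outside $T$ in the presence of noise. On the range of $P_W$, the map $s\mapsto(I-P_T)s$ is bounded below by $\eta(T,W)$. The least-squares reconstruction is therefore in error by at most $1/\eta(T,W)$ times the norm of the noise.

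For example, let time be divided into frames of length $L$, and suppose that the first halves of $M$ arbitrary frames are lost. Then $|T|=ML/2$, and $T$ has an interval gap $\frac12$. Since $\log\cot(\pi/8)<0.882$, Theorem 1 gives

$$\log\frac1{\eta(T,W)}\le0.89\,L|W|+C\bigl(1+\sqrt{ML|W|}\bigr).$$

The bound from (1.2) grows linearly in $M$. This one grows like $\sqrt M$, whichever frames are lost and however the band $W$ is arranged.

## 5. Sharpness

Neither term of (1.3) can be improved. We take $L=1$ and $E=[-\gamma/2,\gamma/2]$.

**Theorem 2.** *Let $0<\gamma<1$.*

*(a) For each $\beta>0$ there are a bounded set $T$ disjoint from $E+\mathbf Z$, and intervals $W_n$ with $|W_n|\to\infty$, such that*
$$\liminf_{n\to\infty}\frac{\log(1/\eta(T,W_n))}{|W_n|}\ge\frac{\log\cot(\pi\gamma/4)}{1+\beta}.$$

*(b) There is $c_\gamma>0$ with the following property. If $\tau\ge w>0$ and $\tau w$ is sufficiently large in terms of $\gamma$, there are sets with $T\cap(E+\mathbf Z)=\emptyset$, $|T|\le\tau$, $|W|\le w$ and*
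$$\log(1/\eta(T,W))\ge c_\gamma\sqrt{\tau w}.$$

In (a) the set $T$ is fixed, so the last term of (3.2) is negligible. In (b) we may take $w$ as small as we like, so the first term is negligible.

**Proof of (a).** Put $q=\cot(\pi\gamma/4)$, let $\mathcal T_n$ be the Chebyshev polynomial, and set

$$g_n(t)=\mathcal T_n\!\left(\frac{\sin\pi t}{\sin(\pi\gamma/2)}\right)\left(\frac{\sin\pi\beta(t-\frac12)}{\pi\beta(t-\frac12)}\right)^{n}.$$

Its spectrum lies in an interval $W_n$ of length $n(1+\beta)$. The first factor has modulus at most $1$ on $E+\mathbf Z$ and at most $q^n$ everywhere. At $t=\frac12$ it is at least $q^n/2$.

Let $T=\{|t-\frac12|\le q/(\pi\beta)\}\setminus(E+\mathbf Z)$. Outside $T$ we have $|g_n(t)|\le\min\{1,\,q/(\pi\beta|t-\frac12|)\}$, so $\|(I-P_T)g_n\|$ is bounded in $n$. On the other hand, $\|g_n\|\ge|g_n(\frac12)|/\sqrt{|W_n|}\ge q^n/(2\sqrt{|W_n|})$. $\square$

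**Proof of (b).** Put

$$m=\bigl\lfloor\sqrt{(1-\gamma)\tau w/20}\bigr\rfloor,\qquad N=\lfloor\tau/m\rfloor\ge4,\qquad b=(1-\gamma)/m.$$

Let $\varphi$ be the $m$-fold convolution of uniform probability densities of width $b$, placed in $(\gamma/2,1-\gamma/2)$. Then $\|\varphi\|\ge1$ and $|\hat\varphi(\omega)|\le(\pi b|\omega|)^{-m}$. Define $f$ by $\hat f=\hat\varphi Q$, where

$$Q(\omega)=\Bigl(\frac1N\sum_{k=0}^{N-1}e^{-2\pi ik\omega}\Bigr)^m.$$

The function $f$ is a combination of at most $Nm$ integer translates of $\varphi$. It therefore vanishes outside a set $T$ of measure at most $\tau$ that avoids $E+\mathbf Z$. Let

$$W=\{|\omega|\le1/b:\ \operatorname{dist}(\omega,\mathbf Z)\le1/N\}.$$

Its measure is at most $10m/((1-\gamma)N)\le w$.

The integer translates of $\varphi$ are orthogonal, so $\sum_k|\hat\varphi(\omega+k)|^2=\|\varphi\|^2$. Hence $\|f\|^2=\|\varphi\|^2\int_0^1|Q|^2$. Also $\int_0^1|Q|^2\ge1/(Nm)$, because $Q(0)=1$. Since $|Q(\omega)|\le(2N\operatorname{dist}(\omega,\mathbf Z))^{-m}$, the frequencies farther than $1/N$ from $\mathbf Z$ carry at most the fraction $2m4^{-m}$ of the energy. Those with $|\omega|>1/b$ carry at most the fraction

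$$\sup_\omega\sum_{|\omega+k|>1/b}|\hat\varphi(\omega+k)|^2\le2(1+1/b)\pi^{-2m}.$$

After normalizing $f$, we have $\varepsilon_T=0$ and $\varepsilon_W^2\le C_\gamma m4^{-m}$. Now apply (3.1). $\square$

For two intervals with $|T||W|=c$, Fuchs (1964) showed that $\eta^2\sim2\pi\sqrt{2c}\,e^{-\pi c}$ as $c\to\infty$. So the constant $\frac94$ in Corollary 1 cannot be replaced by any number below $\pi/2$. Comparing Fuchs's formula with Theorem 1 also gives the following.

**Corollary 2.** *Suppose that $T$ has an interval gap $\frac12$ at some period $L\le\frac53|T|$, and that $|T||W|$ exceeds a certain absolute constant. Then $\|P_TP_W\|$ is strictly smaller than it is for two intervals of the same measures.*

Indeed, $\frac53\log\cot(\pi/8)<1.47<\pi/2$.

## 6. Discussion

a. Periodization entered this subject with Benedicks (1985). Nazarov (1993) made it quantitative by choosing a lattice at random, with period comparable to $|T|$, and Jaming (2007) carried that method to higher dimensions. A random change of period would destroy the gaps used here. Our proof keeps one lattice, and the alternating steps of section 3 deal with the cosets that meet $W$ unusually often. The example in Theorem 2(b) has such cosets; it is a smoothed form of the spike trains of Donoho and Stark.

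b. Amit and Olevskii (2017) used periodic gaps to obtain qualitative uniqueness theorems. The complement of a set with a periodic gap is thick in the sense of Logvinenko and Sereda, so the estimates of Kovrijkine (2001) apply when $W$ is a finite union of intervals. Their constants grow with the number of intervals, whereas (3.2) depends on $W$ only through its measure.

c. The removal of an extreme frequency by differentiation, used in Lemma 2, is Nazarov's device. Dobrowolski and Smyth (2017) and Akhtari and Vaaler (2018) use it to bound Mahler measure. Appendix A combines Boole's measure-preserving maps with the classical construction of an entire function from a potential. The Chebyshev polynomials in Theorem 2(a) are the extremals of the Remez inequality of Tikhonov and Yuditskii (2020).

d. We have not computed the constants $C$. The results therefore concern large $|T||W|$, and (1.1) remains the more useful bound when $|T||W|<1$.

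## 7. Conclusion

A periodic gap in $T$ replaces $|T|$ by the period in the leading term of the uncertainty principle, at the price of a term of order $\sqrt{|T||W|}$. For interval gaps, the leading coefficient and the order of the second term are both optimal. For arbitrary pairs of sets, the best exponential rate lies between $\pi/2$ and $9/4$. Whether it equals $\pi/2$ is left open.

## References

L.D. Abreu and M. Speckbacher (2026). Optimal concentration in the Paley–Wiener space, arXiv:2607.19192.

S. Akhtari and J.D. Vaaler (2018). Lower bounds for Mahler measure that depend on the number of monomials, arXiv:1810.12413.

T. Amit and A. Olevskii (2017). On the annihilation of thin sets, preprint.

M. Benedicks (1985). On Fourier transforms of functions supported on sets of finite Lebesgue measure, *J. Math. Anal. Appl., 106*, 180–183.

E. Dobrowolski and C. Smyth (2017). Mahler measures of polynomials that are sums of a bounded number of monomials, *Int. J. Number Theory, 13*, 1603–1610.

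D.L. Donoho and P.B. Stark (1989). Uncertainty principles and signal recovery, *SIAM J. Appl. Math., 49*, 906–931.

W.H.J. Fuchs (1964). On the eigenvalues of an integral equation arising in the theory of band-limited signals, *J. Math. Anal. Appl., 9*, 317–330.

P. Jaming (2007). Nazarov's uncertainty principles in higher dimension, *J. Approx. Theory, 149*, 30–41.

O. Kovrijkine (2001). Some results related to the Logvinenko–Sereda theorem, *Proc. Amer. Math. Soc., 129*, 3037–3047.

F.L. Nazarov (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, *Algebra i Analiz, 5*(4), 3–66.

F.L. Nazarov (2000). Complete version of Turán's lemma for trigonometric polynomials on the unit circumference, *Oper. Theory Adv. Appl., 113*, 239–246.

S. Tikhonov and P. Yuditskii (2020). Sharp Remez inequality, *Constr. Approx., 52*, 233–246.

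## Appendix A: Sparse Polynomials on an Arc

**Proof of Lemma 3.** Let $p$ have frequency set $\Lambda$ of size $n$. We may take $E=[-\gamma/2,\gamma/2]$. It is enough to show that each coefficient satisfies

$$|c_m|\le C_\gamma n^{C}\cot^n(\pi\gamma/4)\,\|p\|_{L_2(E)}. \tag{A.1}$$

Shifting $\Lambda$, we may suppose that $m=0$. We shall construct an entire function of type at most $\pi\gamma$ that vanishes on $\Lambda\setminus\{0\}$.

*A measure-preserving map.* Let $S=\Lambda+[-\frac12,\frac12]$, so that $|S|=n$, and put

$$R(z)=\exp\int_S\frac{dt}{t-z},\qquad\Phi=\frac{1+R}{1-R}.$$

Both are real rational functions that map the upper half-plane into itself. In the interior of $S$ we have $R<0$ and $|\Phi|<1$. At infinity $\Phi\sim2z/n$. Hence $\frac n2\Phi$ has the form $z-b-\sum w_j/(z-b_j)$ with real $b,b_j$ and $w_j>0$. Boole's theorem says that such a map preserves Lebesgue measure on $\mathbf R$:

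$$\int u(\Phi(x))\,dx=\frac n2\int u(x)\,dx\qquad(u\ge0). \tag{A.2}$$

*A potential.* Put $h=\gamma n/(n+1)$ and $\phi=\pi h/2$. In the upper half-plane define

$$N(z)=\frac2\pi\arctan\frac{\sqrt{\sin^2\phi-\Phi(z)^{-2}}}{\cos\phi}.$$

The principal square root has positive real part, so $0<\operatorname{Re}N<1$. At infinity $N=h+O(z^{-2})$. The boundary values $\mu=\operatorname{Re}N$ equal $1$ almost everywhere on $S$.

Let $U(z)=\pi\operatorname{Im}\int_0^zN$, extended to the lower half-plane by $U(\bar z)=U(z)$. This function is continuous and subharmonic, with Riesz measure $\mu(x)dx$. It vanishes at $0$ and has equal limits at the two ends of the real axis.

On that axis $U'=\pi\operatorname{Im}N$, which vanishes where $|\Phi|\ge1/\sin\phi$. Where $|\Phi|=\sin\theta/\sin\phi$ with $0<\theta<\pi/2$, we have $|U'|=\log|\sin(\theta+\phi)/\sin(\theta-\phi)|$. We apply (A.2) and integrate by parts, using the primitive $\sin\theta-\sin\phi$:

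$$\int|U'|=\frac n{\sin\phi}\int_0^{\pi/2}\cos\theta\,\log\left|\frac{\sin(\theta+\phi)}{\sin(\theta-\phi)}\right|d\theta
=2n\cos\phi\int_0^{\pi/2}\frac{d\theta}{\sin\theta+\sin\phi}=2n\log\cot\frac\phi2.$$

Since the two limits agree, the oscillation of $U$ on $\mathbf R$ is at most half of this, namely $H=n\log\cot(\pi h/4)$. The function $U(x+iy)-\pi h|y|$ is bounded, and harmonic off the axis. Hence

$$U(x+iy)\le H+\pi h|y|. \tag{A.3}$$

*An entire function.* For each integer $j\ne0$ choose $t_j$ with $\int_0^{t_j}\mu1_{S^c}=j$. Let $\sigma$ be the counting measure of these points and of $\Lambda\setminus\{0\}$. Let $d(t)$ be the primitive of $\sigma-\mu\,dt$ with $d(0)=0$. Then $|d|\le2$, and $d(t)=-t$ for $|t|<\frac12$. The function

$$V(z)=U(z)+\lim_{X\to\infty}\int_{-X}^X\log|1-z/t|\,(d\sigma-\mu\,dt)$$

is subharmonic with Riesz measure $\sigma$, and $V(0)=0$. Thus $V=\log|F|$ for an entire function $F$ that vanishes on $\Lambda\setminus\{0\}$ and has $|F(0)|=1$.

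For $z=x+iy$ with $|y|\ge1$, integration by parts gives

$$|V(z)-U(z)|\le\int\frac{|d(t)|\,|z|}{|t|\,|t-z|}\,dt\le k\log(2+|z|),$$

where $k$ is an absolute integer. For $y>0$, the derivative $\partial V/\partial y$ is $\pi$ times the Poisson integral of $\sigma$. So $V$ increases with $|y|$, and (A.3) yields

$$|F(z)|\le C(2+|z|)^ke^{H+\pi h|y|}\quad\text{for all }z.$$

*The coefficient bound.* Put $\beta=(\gamma-h)/(k+1)$ and $G(z)=F(z)\bigl(\sin(\pi\beta z)/(\pi\beta z)\bigr)^{k+1}$. Then $G$ has type at most $\pi\gamma$, and $\|G\|_{L_2(\mathbf R)}\le C_\gamma n^{k+1}e^H$. By the Paley–Wiener theorem, $G(z)=\int_E\psi(y)e^{2\pi izy}dy$ with $\|\psi\|=\|G\|$. Therefore

$$|c_0|=\Bigl|\sum_mc_mG(m)\Bigr|=\Bigl|\int_Ep\,\psi\Bigr|\le C_\gamma n^{k+1}e^H\|p\|_{L_2(E)}.$$

Finally, the derivative of $\log\cot(\pi x/4)$ has modulus at most $\pi/(2x)$ on $(0,1)$, so $H\le n\log\cot(\pi\gamma/4)+\pi$. This proves (A.1). $\square$
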